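# Breakdown points of trimmed contaminated normal mixtures with fixed and penalized trimming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the replacement breakdown points of trimmed mixtures of $k\ge2$ contaminated normal distributions, when the trimming level is fixed and when it is selected by penalized likelihood. The likelihood is unbounded under the eigenvalue ratio constraint alone, so we add either a cap on the inflation factors or a floor on the eigenvalues, and consider global optimizers. With the cap, $n$ distinct observations and a trimming limit $h<n-k$, the scatter matrices have breakdown point exactly $\min\{h+k,n-h-k\}/n$ in every dimension. With the floor and $h\le n-k-2$ we obtain exact values for the scatter matrices and the inflation factors. For the centers, under restrictions on the trimming range and on ties, we give a formula in the group sizes, the separations and the penalty, with a finite-sample error bound. If the penalty diverges and the groups separate fast enough, one estimator has limiting breakdown point $1/2$ for the scatter matrices and half the smallest group proportion for the centers. For a fixed atomless population with finite variance, instead, a diverging sublinear penalty on every trimmed point drives the breakdown point of the centers to zero, and we find the limit of its product with the penalty.

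**Keywords** breakdown point · tclust · contaminated normal · penalized likelihood

## 1 Introduction

A clustering method can fail under contamination in two ways: outliers can inflate or collapse the scatter matrices, or they can capture one of the centers. The breakdown point (Donoho and Huber, 1983) measures how many outliers each failure requires.

For trimmed normal models the theory goes back to Gallegos and Ritter (2005, 2009). They obtained exact values for scatter matrices, assuming general position and a dimension-dependent limit on trimming, and for centers, assuming a separation property. Ruwet et al. (2013) developed the corresponding theory for `tclust` (García-Escudero et al., 2008). Another line of work compares the best fit with $k$ components to the best fit with fewer. It gives lower bounds on the addition breakdown point for mixtures with an improper noise density (Hennig, 2004; Coretto and Hennig, 2017) and for trimmed Bregman clustering (Brécheteau et al., 2021).

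Farcomeni and Punzo (2020) combined trimming with contaminated normal (CN) components, and proposed to select the trimming proportion $\alpha_0$ by penalized likelihood. Their Theorem 1 concerns a fixed $\alpha_0$. It states that scatter matrices and inflation factors have asymptotic breakdown point $\alpha_0$ if $\alpha_0\le 1/2-k(d+1)/(2n)$, where $d$ is the dimension. It states the same for the centers of well-separated data, under further restrictions that include $\alpha_0\le 1/k-1/n$.

In this work we first show that their likelihood needs one more constraint in order to have a maximizer. For the constrained estimators we then improve the theorem in three respects.

First, we find exact finite-sample values for the scatter matrices and inflation factors, without general position and without restrictions involving $d$.

Second, and mainly, we give upper and lower bounds for the centers that cover both fixed and penalized trimming, and that differ by a term inversely proportional to the penalty. For fixed trimming of less than half the smallest group, they yield the exact value under a separation condition which allows overlapping groups. For penalized trimming they show that robustness is not limited by the proportion actually trimmed. With a large penalty and enough separation, almost nothing is trimmed from clean data, while the two breakdown points approach $1/2$ and half the smallest group proportion.

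Third, for a fixed atomless population with finite variance and no separation assumption, we find the first-order behavior of the breakdown point of the centers as the penalty grows. We are not aware of earlier matching bounds for penalized trimming, even with normal components.

Section 2 describes the model and Section 3 deals with existence. Section 4 contains the breakdown results, Section 5 an example, and Section 6 some final remarks. Proofs are in the Appendix.

## 2 Methodology

Let $x_1,\dots,x_n\in\mathbb R^d$ and $k\ge2$. With $f_N$ the normal density, the $j$th component has density
$$f_j(x)=(1-\alpha_j)f_N(x;\mu_j,\Sigma_j)+\alpha_jf_N(x;\mu_j,\eta_j\Sigma_j),\qquad 0\le\alpha_j\le\tfrac12,\quad \eta_j\ge1,$$
and weight $\pi_j\ge0$, where $\sum_j\pi_j=1$. Let $\lambda>0$ and $\lambda_{\max}$ be the smallest and largest of all eigenvalues of $\Sigma_1,\dots,\Sigma_k$. For a constant $c\geq1$ we always require
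$$\lambda_{\max}\le c\lambda. \tag{1}$$

A *fit* consists of such parameters and of disjoint, possibly empty, clusters $R_1,\dots,R_k\subset\{1,\dots,n\}$ with union $R$. We set $\eta_j=1$ if $\alpha_j=0$ or $R_j=\emptyset$. The number $q=n-|R|$ of trimmed observations must satisfy $h_0\le q\le h_1$, for given integers $0\le h_0\le h_1<n$. For $i\in R_j$ write
$$\ell_i=-\log\{\pi_jf_j(x_i)\},\qquad \delta_i=\|x_i-\mu_j\|,$$
and let $\delta=\max_{i\in R}\delta_i$ be the largest residual. Given $\tau,b\ge0$, the estimator minimizes
$$\Phi=\sum_{i\in R}\ell_i+\tau(q-h_0)+b\sum_{j=1}^k\alpha_j. \tag{2}$$
Thus $h_0$ observations are trimmed for free, and each further one costs $\tau$.

Fixed trimming is the case $h_0=h_1$. The penalized estimator of Farcomeni and Punzo (2020) has $h_0=0$, $\tau=\nu\log n$ and $b\in\{0,\tau\}$, with recommended value $\nu=\sqrt{2d}$.

## 3 Robust estimation

Constraint (1) does not involve the inflated matrices $\eta_j\Sigma_j$, and so it leaves room for the degeneracy of Kiefer and Wolfowitz (1956). We consider two alternative remedies:

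- **(C)** a cap $\eta_j\le\bar\eta<\infty$, as used for numerical reasons by Punzo and McNicholas (2016);
- **(F)** a floor $\lambda\ge\lambda_0>0$, as in Hennig (2004), with the $\eta_j$ unbounded.

Version (C) with $\bar\eta=1$ is `tclust`. Let $\omega$ be the largest number of observations that fall on $k$ points of $\mathbb R^d$. For $n\geq k$ distinct observations, $\omega=k$.

**Proposition 1**

*(a) With neither (C) nor (F), $\inf\Phi=-\infty$ for every sample.*

*(b) Under (F) a minimizer always exists. Under (C) it exists if and only if $\omega<n-h_1$.*

*(c) Every minimizer has $\eta_j\le\max\{1,\delta^2/(d\lambda)\}$. Under (C) it also has*
$$\lambda\ge\frac1{ndc\bar\eta}\sum_{i\in R}\delta_i^2. \tag{3}$$

From now on one of (C) and (F) is imposed. Let $T$ be one of the $k$-tuples $\mu,\Sigma,\eta$, and consider all samples obtained by replacing at most $m$ observations with arbitrary points. We say that $T$ *breaks down at $m$* if one of these samples has no minimizer, or if the values of $T$ over all their minimizers lie in no compact subset of the parameter space. For $\Sigma$ this includes eigenvalues tending to zero. The breakdown point $\beta(T)$ is the least such $m\ge0$ divided by $n$.

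## 4 Theoretical properties

### 4.1 Scatter matrices and inflation factors

**Theorem 1** *The following hold for all $d,c,h_0,\tau$ and $b$.*

*(a) Under (C), if $\omega<n-h_1$, then*
$$\beta(\Sigma)=\frac{\min\{h_1+k,\ n-h_1-\omega\}}n .$$

*(b) Under (F), if $h_1\le n-k-2$, then for every sample*
$$\beta(\eta)=\frac{h_1+k}n,\qquad \beta(\Sigma)=\frac{h_1+k+1}n .$$

For $n\ge 2k$ distinct observations, the choice $h_1=\lfloor n/2\rfloor-k$ in (a) gives $\lfloor n/2\rfloor/n$, even if $d>n$. Part (b) shows that, with unbounded inflation factors, the scatter matrices withstand exactly one more outlier than the factors themselves. The pigeonhole argument behind the number $h_1+k$ is that of Gallegos and Ritter (2005).

### 4.2 Centers

Take any partition of the original sample into groups $G_1,\dots,G_k$ with sizes $n_1\le\dots\le n_k$ and distinct means $\bar x_1,\dots,\bar x_k$. Put $\Delta_j=\min_{l\ne j}\|\bar x_j-\bar x_l\|$.

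Under (F), $\lambda_0$ is the floor. Under (C) we define it from the original sample as
$$\lambda_0=\frac1{ndc\bar\eta}\ \min_{|I|\ge n/4}\ \min_{z_1,\dots,z_k}\ \sum_{i\in I}\min_j\|x_i-z_j\|^2 ,$$
which is positive exactly when $\omega<n/4$. We measure spread, separation and the effective price of trimming by
$$u^2=\max\Big\{d\lambda_0,\ \max_j\frac1{n_j}\sum_{i\in G_j}\|x_i-\bar x_j\|^2\Big\},\qquad D_j=d\log\Big(1+\frac{\Delta_j}u\Big),\qquad t=\tau-\frac d2\log(2\pi\lambda_0).$$
Let $D=\min_jD_j$ and $w_j=\min\{D_j,t\}$. The critical number of outliers is
$$m_*=\begin{cases}\min\Big\{\dfrac{n_1}2,\ h_0+(n-h_0)\dfrac Dt\Big\}&\text{under (C)},\\[3mm] h_0+\min_j\,(n_j-2h_0)\dfrac{w_j}{w_j+t}&\text{under (F)}.\end{cases} \tag{4}$$
The error is controlled by
$$K=\log k+\frac d2\log\frac{200\,c\,\kappa\,u^2}{d\lambda_0}+\frac bn,$$
where $\kappa=\bar\eta\, n/(n_1-2h_0)$ under (C) and $\kappa=1$ under (F).

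**Theorem 2** *Assume $h_1\le n/2$, $2h_0<n_1$, $\lambda_0>0$ and $t>0$.*

*(a) Let $h_0\le m\le h_1$ and $m<m_*-nK/t$. After any $m$ replacements a minimizer exists, and every minimizer has exactly one center in each of the disjoint open balls $B(\bar x_j,\Delta_j/2)$.*

*(b) The centers break down at $m$ if $m>h_1$ or $m>m_*+nK/t$.*

*(c) If $h_0=0$ or $h_0<m_*-nK/t$, then*
$$\Big|\beta(\mu)-\frac{\min\{h_1+1,\ m_*\}}n\Big|\le\frac Kt+\frac1n .$$

Formula (4) reflects three ways of freeing a center for the outliers. The fit can trim what remains of a group, which gives the term $n_1/2$. It can merge two groups and enlarge all scatter matrices, which gives the second term under (C). Under (F) it can also treat a whole group as mild outliers of a neighbor.

**Corollary 1 (fixed trimming)** *Let $h_0=h_1=h$.*

*(a) Suppose that $2h<n_1$, $\lambda_0>0$, and*
$$(n-h)D>nK\ \text{ under (C)},\qquad \min_j\,(n_j-2h)D_j>nK\ \text{ under (F)}. \tag{5}$$
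*Then $\beta(\mu)=(h+1)/n$.*

*(b) If $n_1/2\le h<n_1$ and the groups are translated sufficiently far apart, then $\beta(\mu)\le\lceil n_1/2\rceil/n$.*

Condition (5) uses only $\lambda_0$ and the sizes, means and variances of the groups, so it needs no gap between them. A size restriction like $2h<n_1$ already appears in the work of Gallegos and Ritter. Part (b) shows that distance cannot substitute for it: for $k$ distant equal groups and $1/(2k)<\alpha_0<1/k$, the breakdown point is at most about $1/(2k)$.

**Corollary 2 (penalized trimming)** *Fix $k$ and consider samples of $n\to\infty$ distinct observations, with $h_0=0$ and $h_1=\lfloor n/2\rfloor-k$. Suppose that $t>0$, $K/t\to0$, $n_j/n\to p_j$ and $w_j/t\to\rho_j$. Then $\beta(\Sigma)\to1/2$, and*
$$\beta(\mu)\to\min\Big\{\frac{p_1}2,\ \min_j\rho_j\Big\}\ \text{ under (C)},\qquad \beta(\mu)\to\min_j\frac{p_j\rho_j}{1+\rho_j}\ \text{ under (F)}.$$
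*The proportion trimmed from the original sample is at most $K/t$ for large $n$.*

If $D_j\ge t$ for all $j$, both limits equal $p_1/2$, and the tuning does not use $p_1$.

No procedure can guarantee the conclusion of Theorem 2(a) on all widely separated samples for an $m\ge n_1/2$. This follows from the usual translation argument (Donoho and Huber, 1983). Shift $\lceil n_1/2\rceil$ members of $G_1$ by a long vector. The result is within $m$ replacements of the original sample, which forces all centers into a fixed bounded set. It is also within $m$ replacements of the sample with all of $G_1$ shifted, which forces one center far away.

### 4.3 Selecting the penalty parameter

Formula (4) suggests that a penalty which is large relative to the separation is harmful. The next result makes this precise without any partition. For $X\sim P$ let
$$H_g=\inf\, E\Big[-\log\max_{j\le g}\pi_jf_j(X)\Big],$$
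where the infimum is over $g$-component parameters satisfying (1) and the chosen constraint, (C) or (F).

**Theorem 3** *Let $x_1,x_2,\dots$ be independent draws from an atomless $P$ with finite second moments. Keep $k$ and the constraints fixed. Assume $h_0=0$, $h_1\le n/2$, $\liminf h_1/n>0$, $\tau\to\infty$, $\tau=o(n)$ and $b=o(n)$. Then $H_{k-1}$ and $H_k$ are finite, and almost surely*
$$\tau\,\beta(\mu)\to H_{k-1}-H_k .$$

With the recommended penalty we obtain
$$\beta(\mu)=\frac{H_{k-1}-H_k+o(1)}{\sqrt{2d}\,\log n}.$$
The comparison of $k$ with $k-1$ components follows Hennig (2004), with $e^{-\tau}$ in the role of his improper density. Theorem 3 shows that for (2) this comparison is exact to first order.

## 5 Example about shifted mixtures

Draw independent labels $J_i$ with probabilities $0<p_1\le\dots\le p_k$, and let $x_i=La_{J_i}+\varepsilon_i$. Here $a_1,\dots,a_k$ are fixed distinct vectors and $L\ge1$. Given the labels, the $\varepsilon_i$ are independent, with fixed atomless laws $Q_{J_i}$ of mean zero and finite variance. Normal and CN mixtures are included. We group by label and take $b=o(n)$.

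The ball argument at the start of the proof of Theorem 3, applied within each group, bounds $\lambda_0$ away from zero uniformly in $L$. Also, under (C), $d\lambda_0$ is at most the largest within-group variance. Hence, if $h_0/n\to\alpha_0<p_1/2$, almost surely for large $n$,
$$K=O(1),\qquad t=\tau+O(1),\qquad D_j=d\log L+O(1),$$
with constants independent of $L$. This has three consequences.

*Fixed trimming.* Condition (5) holds eventually once $L$ exceeds a constant. Thus $\beta(\mu)\to\alpha_0$ at a fixed separation, even when every component has support $\mathbb R^d$.

*Penalized trimming.* Take $\tau=\nu\log n$ and $L=n^\gamma$ in Corollary 2, so that $\rho_j=\min\{d\gamma/\nu,1\}$. For two equal groups in the plane, $\nu=2$ and $\gamma=1/4$, the limit of $\beta(\mu)$ is $1/4$ under (C) and $1/10$ under (F). In this case the cap protects the centers substantially better.

*Both together.* Take $h_0=\lfloor\alpha_0n\rfloor$, $h_1=\lfloor n/2\rfloor-k$, $\tau=\nu\log n$ and a sufficiently large fixed $L$. Theorems 1 and 2 give $\beta(\Sigma)\to1/2$ and $\beta(\mu)\to\alpha_0$. A positive proportion of free trimming therefore removes the decay found in Theorem 3.

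## 6 Conclusions

For trimmed CN mixtures, the robustness of the scatter matrices is governed by the largest permitted trimming level. That of the centers also depends on the price of trimming and on the separation of the groups, as described by (4). Penalization allows the two to be tuned separately.

The results concern global minimizers, which an iterative algorithm need not find. The constant $K$ has not been optimized, and Theorem 2(c) is informative only when $t$ is large compared with it. We do not claim that (5) and the separation condition of Ruwet et al. (2013) are nested. For fixed trimming with $h\ge n_1/2$, we have not determined the exact breakdown point of the centers.

## Appendix: proofs

We call the unreplaced observations *originals*. Suppose a normal density has covariance eigenvalues in $[l,cl]$. At distance $a$ from its mean it is at most $(2\pi l)^{-d/2}e^{-a^2/(2cl)}$, and the maximum of this bound over $l$ is $\{cd/(2\pi ea^2)\}^{d/2}$. Applying this to both parts of $f_j$ gives
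$$\ell_i\ge\frac d2\log(2\pi\lambda),\qquad \ell_i\ge\frac d2\log\frac{2\pi\delta_i^2}{cd}. \tag{6}$$
If all $\eta_j\le\bar\eta$, then also
$$\ell_i\ge\frac d2\log(2\pi\lambda)+\frac{\delta_i^2}{2c\bar\eta\lambda}. \tag{7}$$
With $r=|R|$, summing (7) and then minimizing over $\lambda$ gives
$$\Phi\ge\frac{rd}2\log(2\pi\lambda)+\frac{\delta^2}{2c\bar\eta\lambda}\ge\frac{rd}2\log\frac{2\pi\delta^2}{c\bar\eta rd}. \tag{8}$$
From (8) under (C), and from (6) under (F), we obtain the following.

**Lemma 1** *If $\Phi\le B$, then $\lambda$ and $\delta$ are bounded above in terms of $B$, $n$, $d$ and the constraints only.*

### Proof of Proposition 1

(a) Take any admissible clusters that retain $x_1$. Give every component $\pi_j=1/k$, $\mu_j=x_1$, $\Sigma_j=\epsilon I$, $\alpha_j=1/2$ and $\eta_j=1/\epsilon$. Then $f_j\ge f_N(\cdot\,;x_1,I)/2$ for all $\epsilon\in(0,1)$, while $f_j(x_1)\to\infty$ as $\epsilon\to0$.

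(c) The density $f_N(x_i;\mu_j,\eta\Sigma_j)$ is strictly decreasing in $\eta$ for $\eta>\delta_i^2/(d\lambda)$, which gives the bound on $\eta_j$. Under (C) we may multiply all $\Sigma_j$ by a common $s>0$. The derivative of $\Phi$ at $s=1$ vanishes, so
$$rd=\sum_j\sum_{i\in R_j}\Big(1-v_i+\frac{v_i}{\eta_j}\Big)(x_i-\mu_j)'\Sigma_j^{-1}(x_i-\mu_j)\ge\frac{\sum_{i\in R}\delta_i^2}{\bar\eta c\lambda},$$
where $v_i\in[0,1]$ is the posterior probability of the inflated part. This gives (3).

(b) If $\omega\ge n-h_1$ under (C), retain $n-h_1$ observations lying on $k$ points, center the clusters there and let $\lambda\to0$. Then $\Phi\to-\infty$.

In the other cases, fix the clusters and a sublevel set of $\Phi$. Lemma 1 bounds $\lambda$ and the centers of nonempty clusters, and the other centers may be set to zero. Under (C) some cluster contains two different points, so $\delta$ is bounded away from zero, and by (8) so is $\lambda$. Under (F) the floor bounds $\lambda$ below, and the monotonicity used in (c) lets us restrict the $\eta_j$ to a bounded interval. We are thus minimizing a lower semicontinuous function on a compact set, for finitely many choices of clusters. ∎

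**Lemma 2**

*(a) A minimizer that retains at least $n/4$ originals has $\lambda\ge\lambda_0$.*

*(b) Suppose the centers do not break down at $m$, and replace $m$ given observations by copies of $z$. For all large $\|z\|$, every minimizer trims all the copies.*

*Proof* Part (a) is the floor under (F), and follows from (3) under (C). For (b), a fit with one cluster at $z$ and one at the origin has $\Phi\le B$, with $B$ independent of $z$. By Lemma 1, a retained copy forces a center to lie within a bounded distance of $z$. ∎

### Proof of Theorem 1

Write $h=h_1$. The hypotheses imply $n-h\ge k+1$. Terms $O(1)$ depend only on the original sample and the tuning constants. Our comparison fits trim $h$ observations and have $\pi_j=1/k$. Unless stated otherwise, they have $\alpha_j=0$ and a fixed admissible common scatter matrix.

Label the replacements $y_1,\dots,y_m$ by their indices, give all originals the label $0$, and put $y_0=0$. If $h\le m<n$, every fit retains at least $m-h$ replacements and more than $m-h$ observations. Hence it retains $m-h+1$ observations with different labels. Fix a unit vector $v$.

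*Step 1: $m\le h+k-1$.* Trim as many replacements as possible. At most $k$ labels remain, and we give each remaining label $l$ its own cluster centered at $y_l$. Thus $\inf\Phi\le O(1)$.

Under (F), Lemma 1 and Proposition 1 show that neither $\Sigma$ nor $\eta$ breaks down.

Under (C), suppose also that $m<n-h-\omega$. A minimizer then exists and retains more than $\omega$ originals, so two different original values share a cluster. Hence $\delta$ is bounded away from zero, and (8) confines $\lambda$ to a compact subset of $(0,\infty)$.

*Step 2: $m=n-h-\omega$ under (C).* Take $k$ points that carry $\omega$ observations, and move $m$ other observations onto one of them. By Proposition 1(b) there is no minimizer.

*Step 3: breakdown at $m=h+k$.* Let $y_l=slv$ with $s\to\infty$. Two observations with different labels share a cluster, so $\delta\ge s/4$ for large $s$. Under (C), (3) gives $\lambda\to\infty$. This completes (a).

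Under (F), retain the originals and $y_1,\dots,y_k$. Make $y_2,\dots,y_k$ singleton clusters. Put $y_1$ with the originals, using center $0$, $\alpha=1/2$ and $\eta=s^2$. Then $\Phi\le d\log s+O(1)$. If the inflation factors of minimizers stayed bounded, (8) would give $\Phi\ge(k+1)d\log s-C$ for a constant $C$. Hence $\eta$ breaks down.

*Step 4: under (F), $\Sigma$ does not break down at $m=h+k$.* For arbitrary replacements, let $y_l,y_{l'}$ with $l<l'$ be a closest pair among $y_0,\dots,y_m$, at distance $a$. Retain the originals and $k$ replacements, including those in the pair. Let labels $l$ and $l'$ share a cluster with center $y_l$, $\alpha=1/2$ and $\eta=(1+a)^2$, and give each other retained label its own cluster. Then $\Phi\le d\log(1+a)+O(1)$.

In any fit two labels share a cluster, so some residual is at least $a/2-O(1)$. By (6) and the floor, that observation has $\ell_i\ge d\log(1+a)-O(1)$. Therefore
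$$\Phi\ge d\log(1+a)+(r-1)\tfrac d2\log(2\pi\lambda)-O(1).$$
Since $r\ge2$, $\lambda$ is bounded at minimizers.

*Step 5: under (F), $\Sigma$ breaks down at $m=h+k+1$.* Let $y_l=s^{n^{l-1}}v$. Retain the originals and $y_1,\dots,y_{k+1}$, and take all $\Sigma_j=s^2I$. Make $y_3,\dots,y_{k+1}$ singletons. Put the rest in a cluster with center $0$, $\alpha=1/2$ and $\eta=s^{2n-2}$. The point $y_2$ costs at most $nd\log s+O(1)$ and every other retained point at most $d\log s+O(1)$. Thus minimizers satisfy
$$\Phi\le(2n-1)d\log s+O(1). \tag{9}$$

Suppose $\lambda$ stays bounded along minimizers as $s\to\infty$. Choose $k+2$ retained observations with different labels. If one with label at least $3$ shared a cluster with another chosen one, then $\delta\ge s^{n^2}/4$, and (6) would contradict (9). At least $k-1$ chosen observations have such labels, so they occupy that many clusters separately. It follows that the other three have labels $0,1,2$ and share the remaining cluster, say $j$.

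Two of these three have residuals at least $s/4$, and the largest residual $a$ among the three is at least $s^n/4$. At the two points with largest residuals, the uninflated density is exponentially small in $s^2$. By (9) and the floor, however, $f_j$ is at least a negative power of $s$ there. So for large $s$, $f_j$ is at most twice the inflated normal density at both points. The product of its two values is then at most
$$4(2\pi\eta_j\lambda)^{-d}\exp\{-a^2/(2c\eta_j\lambda)\}\le Ca^{-2d},$$
with $C$ depending only on $c$ and $d$. This gives $\Phi\ge2nd\log s-O(1)$, contradicting (9). ∎

### Proof of Theorem 2

Note that $h_0<m_*\le n_1/2\le n/4$. Put $\ell^0=\frac d2\log(2\pi\lambda_0)$. Minimizing $\Phi$ is equivalent to minimizing
$$\Psi=\Phi-(n-h_0)\ell^0=\sum_{i\in R}(\ell_i-\ell^0)+t(q-h_0)+b\sum_j\alpha_j .$$

The *reference parameters* are $\pi_j=1/k$, $\mu_j=\bar x_j$, $\Sigma_j=(u^2/d)I$ and $\alpha_j=0$. With $G_j$ assigned to cluster $j$, they give
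$$\ell_i-\ell^0=\log k+\frac d2\log\frac{u^2}{d\lambda_0}+\frac{d\|x_i-\bar x_j\|^2}{2u^2}\ge0 .$$
Over the original sample these terms sum to at most $nK_0$, where
$$K_0=\log k+\frac d2\log\frac{eu^2}{d\lambda_0},\qquad K-K_0=\frac d2\log\frac{200c\kappa}e+\frac bn .$$

**Part (a).** A minimizer exists, since under (C) we have $\omega+m<n/2\le n-h_1$. It retains at least $n/4$ originals, so $\lambda\ge\lambda_0$ by Lemma 2(a), and all $\ell_i\ge\ell^0$. Trimming the $m$ replacements and using the reference parameters shows that it satisfies
$$\Psi\le nK_0+t(m-h_0). \tag{10}$$

Suppose that no center lies in $B(\bar x_j,\Delta_j/2)$. Let $A$ be the set of retained originals in $G_j$. Then
$$|A|+(q-h_0)\ge n_j-m-h_0,\qquad \Delta_j/2\le\delta_i+\|x_i-\bar x_j\|\quad(i\in A). \tag{11}$$

*Version (F).* By (6) and $d\lambda_0\le u^2$,
$$\ell_i-\ell^0\ge d\log\max\Big\{1,\frac{\delta_i}{\sqrt c\,u}\Big\}\ge d\log\Big(1+\frac{\delta_i}u\Big)-d\log(2\sqrt c).$$
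For $i\in A$, (11) gives $1+\Delta_j/u\le2(1+\delta_i/u)(1+\|x_i-\bar x_j\|/u)$. Hence
$$\ell_i-\ell^0\ge D_j-d\log(4\sqrt c)-d\log(1+\|x_i-\bar x_j\|/u).$$
By Jensen's inequality, the last logarithm averages at most $\log2$ over $G_j$. Since $64<200/e$, we get
$$\Psi\ge|A|D_j+t(q-h_0)-\tfrac{nd}2\log(64c)\ge w_j(n_j-m-h_0)-n(K-K_0).$$
Together with (10), this gives $(w_j+t)(m-h_0)\ge w_j(n_j-2h_0)-nK$. Therefore $m\ge m_*-nK/t$, a contradiction.

*Version (C).* Put
$$Y=\tfrac d2\log(\lambda/\lambda_0)\ge0,\qquad M=n_1-m-h_0,\qquad \xi=\min\{1,|A|/M\}.$$
Here $(n_1-2h_0)/2<M\le n-h_0$. By (11) we have $q-h_0\ge(1-\xi)M$, and by (6),
$$\Psi\ge(n-q)Y+t(q-h_0).$$
If $Y\ge t$, then $\Psi\ge tM$. If $Y<t$, then
$$\Psi\ge(n-h_0)Y+(t-Y)(1-\xi)M\ge(1-\xi)tM+\xi(n-h_0)Y. \tag{12}$$

To bound $Y$ below, combine (11), Minkowski's inequality and (3):
$$\sqrt{|A|}\,\frac{\Delta_j}2\le\Big(\sum_{i\in R}\delta_i^2\Big)^{1/2}+\sqrt n\,u\le\sqrt n\,u\big(\sqrt{c\bar\eta}\,e^{Y/d}+1\big).$$
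Thus $\sqrt{|A|/n}\,(1+\Delta_j/u)\le5\sqrt{c\bar\eta}\,e^{Y/d}$. Since $|A|\ge\xi(n_1-2h_0)/2$, for $\xi>0$ we obtain
$$Y\ge D-\tfrac d2\log(50c\kappa)+\tfrac d2\log\xi .$$
Insert this in (12), and use $\xi\log\xi\ge-1/e$ and $50e^{1/e}<200/e$. In all cases, including $\xi=0$,
$$\Psi\ge\min\{tM,\ (n-h_0)D\}-n(K-K_0).$$
By (10), either $t(n_1-2m)\le nK$ or $(n-h_0)D\le t(m-h_0)+nK$. Each implies $m\ge m_*-nK/t$, a contradiction.

So each of the $k$ disjoint balls contains a center, and hence exactly one.

**Part (b).** Suppose that the centers do not break down at $m$. Lemma 2(b) gives $m\le h_1$. Suppose further that $m>m_*+nK/t$.

Replace any $m$ observations by copies of a distant $z$. By Lemma 2, minimizers trim all copies and have $\lambda\ge\lambda_0$. Therefore
$$\min\Psi\ge t(m-h_0)>t(m_*-h_0)+nK. \tag{13}$$
We construct a fit that contradicts (13).

*Case 1: $m_*=h_0+(n_j-2h_0)w/(w+t)$, where $w=w_j$ under (F), or $j=1$ and $w=t$ under (C).*

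Choose the replaced observations so that $N=(n_j-m)_+$ originals remain in $G_j$. Start from the reference parameters, move $\mu_j$ to $z$, and assign the copies to it. Each copy costs no more than the observation it replaced.

If $w=t$, then $m>m_*=n_j/2$, so $N<m\le h_1$. Trim these $N$ originals, and further observations if $N<h_0$.

Otherwise $w=D_j$ and we are under (F). Trim $h_0$ observations, as many as possible from these $N$. Assign the other $(N-h_0)_+$ to the cluster of a nearest group $l$, with $\alpha_l=1/2$ and $\eta_l=(1+\Delta_j/u)^2$. Members of $G_l$ then pay at most an extra $\log2$. A reassigned observation has
$$\ell_i-\ell^0\le\log(2k)+\frac d2\log\frac{u^2}{d\lambda_0}+D_j+\frac{d\|x_i-\bar x_l\|^2}{2(u+\Delta_j)^2},$$
and $\sum_{i\in G_j}\|x_i-\bar x_l\|^2\le n_j(u^2+\Delta_j^2)$.

Either way,
$$\Psi\le n(K_0+\log2)+b/2+w(n_j-m-h_0)_+\le nK+w(n_j-m_*-h_0).$$
The last term equals $t(m_*-h_0)$, contradicting (13).

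*Case 2: $m_*=h_0+(n-h_0)D/t$ under (C).*

Let $G_j,G_l$ have the closest means. Assign the originals of both to the center $\bar x_l$, and use $\mu_j=z$ for the copies. Change all reference scatter matrices to $(u+\Delta_j)^2I/d$ and trim any $h_0$ observations. The same calculation gives
$$\Psi\le nK_0+(n-h_0)D=nK_0+t(m_*-h_0),$$
again contradicting (13).

**Part (c).** By (b), $n\beta(\mu)\le\min\{h_1+1,\ m_*+nK/t+1\}$. If $n\beta(\mu)<\min\{h_1+1,\ m_*-nK/t\}$, then (a) applies with $m=\max\{h_0,n\beta(\mu)\}$. This is impossible, because breakdown is monotone in $m$. ∎

### Proofs of the corollaries

*Corollary 1(a).* With fixed trimming, $\Phi$ and $K$ do not depend on $\tau$. As $\tau\to\infty$, $t(m_*-h)$ tends to the left side of the relevant inequality in (5). So $h<m_*-nK/t$ for some $\tau$, and Theorem 2(a,b) applies with $m=h$ and $m=h+1$.

*Corollary 1(b).* Let $m=\lceil n_1/2\rceil\le h$, and replace $m$ members of $G_1$ by copies of $z$. A fit that trims the copies and clusters by group has $\Phi\le B$, with $B$ independent of $z$ and of the translations. By Lemma 1, once the groups are far enough apart, no cluster of a minimizer contains originals from two groups.

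If the centers do not break down at $m$, minimizers trim all copies for large $\|z\|$. Since $h<n_1$, every group has a retained original, so each group has exactly one cluster. The cluster of $G_1$ has at most $n_1-m\le m$ members. Exchange them for equally many copies and move its center to $z$. A CN density is largest at its center, so the new fit is also a minimizer. This contradicts Lemma 2(b).

*Corollary 2.* For large $n$ we have $\omega=k<n/4$ and $m_*\le n/4\le h_1$. The limits follow from Theorems 1 and 2(c). For the original sample, Lemma 2(a) and the reference parameters give $tq\le\Psi\le nK_0\leq nK$. ∎

### Proof of Theorem 3

Since $P$ is atomless, there is $a>0$ such that every ball of radius $a$ has probability at most $1/(16k)$. By the uniform law of large numbers for balls, almost surely any $k$ such balls eventually contain at most $n/8$ observations. Under (C), therefore, $\lambda_0\ge a^2/(8dc\bar\eta)$ eventually.

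The same choice of $a$ gives $E\min_j\|X-\mu_j\|^2\ge15a^2/16$ for any set of at most $k$ centers. So $H_{k-1}$ and $H_k$ are bounded below, by (7) under (C) and by (6) under (F). They are bounded above because $P$ has second moments. A component may have weight zero, so $\Gamma=H_{k-1}-H_k\ge0$.

We work on an event of probability one on which the bound on $\lambda_0$ holds, the observations are distinct, and the empirical measures converge weakly to $P$. On this event we also require the strong law for countably many parameter values approaching the infima $H_{k-1}$ and $H_k$.

*Claim.* Along a subsequence of sample sizes, consider minimizers with $\Phi\le O(n)$ after $m=o(n)$ replacements. Then $\liminf(\Phi-\tau q)/n\ge H_k$. If $\max_j\|\mu_j\|\to\infty$, the lower limit is at least $H_{k-1}$.

By Lemma 2(a), $\lambda$ is bounded away from zero, so the $\ell_i$ are uniformly bounded below. It follows that $q=O(n/\tau)=o(n)$, and by (6) that $\lambda$ is bounded above. The measures that put mass $1/n$ at each retained original thus converge weakly to $P$.

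Pass to a subsequence that attains the lower limit and on which all parameters converge, allowing $\|\mu_j\|\to\infty$ and $\eta_j\to\infty$. Each $\pi_jf_j$ converges locally uniformly. Its limit is zero if $\mu_j$ diverges, by (6). If only $\eta_j$ diverges, the limit is $\pi_j(1-\alpha_j)f_N(\cdot\,;\mu_j,\Sigma_j)$.

Hence the uniformly bounded functions $g_n=\max_j\pi_jf_j$ converge locally uniformly to a continuous $g$. This limit is dominated by the corresponding function of an admissible $k$-component parameter. If a center diverges, $k-1$ components suffice. For each $B>0$, weak convergence gives
$$\liminf\frac{\Phi-\tau q}n\ge\int\min\{-\log g,B\}\,dP,$$
because retained replacements contribute at least $-O(m)$. Letting $B\to\infty$ proves the claim.

*Lower bound.* Suppose that $\tau\beta(\mu)\le\Gamma-\epsilon$ infinitely often, for some $\epsilon>0$. Put $m=n\beta(\mu)=o(n)$. For large $n$, minimizers exist after any $m$ replacements, so some such sample has a minimizer with a center of norm greater than $n$.

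Trim the replacements and use a fixed $k$-component parameter with expected loss below $H_k+\epsilon/2$. This shows that the minimizer satisfies
$$\Phi\le\tau m+n(H_k+\epsilon/2)+o(n)\le n(H_{k-1}-\epsilon/2)+o(n),$$
contradicting the claim.

*Upper bound.* Put $m=\lceil(\Gamma+\epsilon)n/\tau\rceil=o(n)$, and suppose that for infinitely many $n$ the centers do not break down at $m$. By Lemma 2(b), we can replace $m$ observations by a point $z_n$ so that minimizers trim all its copies.

Take a fixed $(k-1)$-component parameter with expected loss below $H_{k-1}+\epsilon/2$, and multiply its weights by $1-m/n$. Add a normal component with center $z_n$, scatter matrix $\Sigma_1$ and weight $m/n$, and trim nothing. Since $m\log(n/m)=o(n)$, minimizers satisfy
$$\Phi\le n(H_{k-1}+\epsilon/2)+o(n).$$
But $q\ge m$, so the claim gives $\liminf\Phi/n\ge H_k+\Gamma+\epsilon=H_{k-1}+\epsilon$, a contradiction. Thus $n\beta(\mu)\le m$ eventually, and $\tau=o(n)$ gives $\limsup\tau\beta(\mu)\le\Gamma+\epsilon$. ∎
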